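\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}

\title{Minimax Estimation and Mixing-Free Prediction Inference of Time Series with Standard ReLU Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

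\begin{abstract}
We study fully connected ReLU Deep Neural Networks (DNN) fitted to a non-linear autoregression of order $d$ and smoothness $r$. For this model, Wu (2026) obtained a squared estimation error of order $n^{-r/(r+d)}$ at best, and showed that the forward bootstrap is consistent. Both results need geometric mixing and high moments, and the second also needs Lipschitz control of the fitted network. We first determine the minimax squared error on the whole state space, in truncated $L_2$ loss. With tail exponent $\kappa$ and $\beta$-mixing exponent $b$, it is $n^{-1/(1+\max\{d/(2r),\,1/\kappa+1/b\})}$ up to logarithms. Every sufficiently accurate minimizer of a bounded loss attains it, even if the series has no mean. Subsequently, we remove the mixing condition from prediction inference. For a randomly trained DNN, the unsmoothed forward bootstrap estimates the joint conditional law of the future values with squared error $n^{-1/(1+\max\{d/(2r),\,1/\kappa\})}$ up to logarithms, without ergodicity or Lipschitz conditions. Lastly, we prove that this rate is also minimax.
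\end{abstract}
{\footnotesize
\noindent\textbf{\textit{Keywords:}} Forecasting, Forward bootstrap, Minimax rates, Heavy tails, Deep neural networks\\
\noindent\textbf{\textit{2020 Mathematics Subject Classification codes:}} 62G08, 62G09, 62G20, 62M20}

\section{Introduction}

A forecast of a time series is much more useful when its uncertainty is known. For a Non-linear Autoregressive (NLAR) model, this uncertainty has no closed form beyond the first step, because each innovation passes through the autoregression function at every later step. The forward bootstrap of Pan and Politis (2016) handles the difficulty by simulation: the fitted model is run forward from the latest observations with resampled residuals. Its multi-step theory was developed by Wu and Politis (2024) for parametric models and by Politis and Wu (2023) for kernel estimators.

Recently, Wu (2026) combined this procedure with a fully connected ReLU Deep Neural Network (DNN). That work considers a geometrically $\beta$-mixing series whose first $n$ values stay, with high probability, below $B_n\asymp n^{K_B}$, where $K_B<1/(2r+2d+2)$. Theorem 3.3 there bounds the squared $L_2$ error of the least squares DNN by
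\begin{equation}\label{eq:wu}
B_n^{2r}\,(B_n^2/n)^{r/(r+d)}\log^8 n,
\end{equation}
apart from truncation and optimization errors. Theorem 3.6 there shows that the bootstrap predictive distribution is consistent, with no rate. It further requires a stationary density bounded away from zero and a slowly growing Lipschitz constant for the trained network.

On a compact domain, faster estimation rates are known. With independent data, fully connected networks attain the squared error $n^{-2r/(2r+d)}$ of Stone (1982) up to logarithms (Kohler and Langer, 2021), and Nagler (2026) removed the logarithms. For quickly mixing data, see Kurisu et al.\ (2025), Alquier and Kengne (2025), Kengne and Wade (2025) and Kohler et al.\ (2026). When $\beta(j)=O(j^{-b})$, the bound in Remark 3.3 of Kurisu et al.\ (2025) leads to the slower rate $n^{-1/(1+d/(2r)+1/b)}$. Ziemann and Tu (2022) and Deb and Mukherjee (2024) showed that such a loss can be avoided under conditions on the function class. Heavy-tailed noise has been treated with robust losses by Fan et al.\ (2024) and Kengne and Wade (2024). For unbounded independent covariates, see Kohler et al.\ (2009) and Zhao and Lai (2021) on local averaging, and Nguyen et al.\ (2026) on networks with $r\le1$ and exponential tails. In an autoregression these difficulties occur together, since a large innovation becomes a covariate at the next step and may keep the series in a remote region for a long time.

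In this paper, we improve both theorems of Wu (2026) and show that the new exponents are the best possible. Let $\kappa$ be the tail exponent defined in assumption A3 below. Up to logarithmic factors, the minimax squared errors are
\begin{equation}\label{eq:rates}
n^{-1/\left(1+\max\left\{\frac d{2r},\,\frac1\kappa+\frac1b\right\}\right)}\ \text{ for estimation},\qquad
n^{-1/\left(1+\max\left\{\frac d{2r},\,\frac1\kappa\right\}\right)}\ \text{ for prediction}.
\end{equation}
Thus, Stone's exponent is attainable on all of $\R^d$ if and only if $1/\kappa+1/b\le d/(2r)$. The prediction rate concerns the joint conditional law of finitely many future values at the actual forecast origin, with an unknown innovation distribution, and it needs no mixing at all. To our knowledge, neither the first rate nor a bootstrap guarantee of the second kind was available for any estimator of this model. The principle that prediction can do without mixing is due to Han et al.\ (2023, 2024), who studied Markov chains, hidden Markov models and renewal processes under Kullback--Leibler loss. We borrow their averaging over the length of the training window.

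Section~\ref{sec:dnn} specifies the networks and the loss. Section~\ref{sec:main} presents the results on estimation, prediction and optimality. Section~\ref{sec:disc} discusses what remains open, and all proofs are given in the Appendix.

\section{Standard ReLU Networks and the Training Loss}\label{sec:dnn}

Let $\sigma(u)=\max(u,0)$ act on each coordinate. A fully connected DNN with depth $L$ and width $H$ has the form
\[
f_{\bm w}=\mathsf A_L\circ\sigma\circ\mathsf A_{L-1}\circ\cdots\circ\sigma\circ\mathsf A_0,
\]
where $\mathsf A_0:\R^d\to\R^H$, $\mathsf A_1,\dots,\mathsf A_{L-1}:\R^H\to\R^H$ and $\mathsf A_L:\R^H\to\R$ are affine. The vector $\bm w\in\R^W$ collects all weights and intercepts.

\begin{definition}\label{def:class}
Given an integer $1\le N\le n$ and a sufficiently large constant $C_0$, the class $\cN_n$ consists of all $f_{\bm w}$, $\bm w\in\R^W$, with
\[
L=\lceil C_0\log n\rceil,\qquad H=\lceil C_0\sqrt{N\log n}\,\rceil .
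\]
\end{definition}

No constraint is placed on the sparsity, the weights or the range of these networks.

\begin{definition}
Fix an even $C^2$ function $\ell$ that is non-decreasing on $[0,\infty)$, equals $u^2$ for $|u|\le1$, and is constant for $|u|\ge2$. The loss with scale $\tau$ is $\ell_\tau(u)=\tau^2\ell(u/\tau)$.
\end{definition}

\begin{remark}[The complexity of the class]\label{rem:vc}
Any feedforward ReLU architecture with $W$ parameters and $L$ layers has VC dimension and pseudo-dimension $O(WL\log W)$, also when connections skip layers (Bartlett et al., 2019). For $\cN_n$ we have $W=O(N\log^2n)$, so the pseudo-dimension is $O(N\log^4n)$. Adding a fixed function or composing with a fixed monotone function preserves this order. We say that a class \emph{has entropy index} $V\ge1$ if its $L_1(Q)$ covering number at radius $\varepsilon$ is at most $(\ee/\varepsilon)^V$, for every probability measure $Q$ and $0<\varepsilon\le1$. By Haussler (1995), a $[0,1]$-valued class of pseudo-dimension $v\ge1$ has entropy index $O(v)$.
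\end{remark}

\section{Estimation and Prediction Inference with DNN}\label{sec:main}

We consider a strictly stationary series satisfying
\begin{equation}\label{eq:model}
Y_t=f_0(\bY_{t-1})+\epsilon_t,\qquad \bY_{t-1}=(Y_{t-1},\dots,Y_{t-d}),\qquad t\in\mathbb Z,
\end{equation}
where the $\epsilon_t$ are i.i.d.\ and $\epsilon_t$ is independent of $\cF_{t-1}$, the $\sigma$-field generated by the series up to time $t-1$. The data are $\bar Y_n=(Y_{1-d},\dots,Y_n)$. We write $\pi$ for the law of $\bY_t$ and for its density, $\|\cdot\|$ for the maximum norm, and
\[
\beta(j)=\E\sup_{E}|\PP(\bY_j\in E\mid\cF_0)-\pi(E)|
\]
for the $\beta$-mixing coefficient of the Markov chain $\{\bY_t\}$. Fix $A\ge1$, $\kappa>0$, $b\in(0,\infty]$ and $r=k+\nu$, where $k\ge0$ is an integer and $0<\nu\le1$. Each result uses some of the following assumptions:
\begin{itemize}
\item A1. $f_0\in C^k(\R^d)$ and $|f_0(x)|\le A(1+\|x\|)$. Each partial derivative $\partial f_0$ of order $k$ satisfies $|\partial f_0(x)-\partial f_0(y)|\le A\|x-y\|^\nu$ for $\|x-y\|\le1$.
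\item A2. $\beta(j)\le Aj^{-b}$ for $j\ge1$. For $b=\infty$, this is read as $\beta(j)\le A\ee^{-j/A}$.
\item A3. For each integer $M\ge1$, some $M$ unit cubes $z+[0,1)^d$, $z\in\mathbb Z^d$, have total $\pi$-mass at least $1-AM^{-\kappa}$. Moreover, $\PP(|Y_t|>y)\le Ay^{-1/A}$ for $y\ge1$.
\item A4. $\epsilon_t$ has a density $p_\epsilon\le A$.
\item A5. $\int|p_\epsilon(u+h)-p_\epsilon(u)|\,du\le A|h|$ for all $h$.
\end{itemize}
Assumption A2 allows non-summable coefficients. Assumption A5 holds for densities of bounded variation, such as the normal, Cauchy and uniform densities. No density has to be bounded below.

\begin{remark}[The tail exponent]\label{rem:tail}
If $\PP(|Y_t|>y)=O(y^{-p})$ for some $p>0$, then A3 holds with $\kappa=p/d$, by taking the cubes nearest the origin. If $f_0$ is also bounded, every $\kappa<p$ is allowed, whatever the order $d$. Indeed, the cube at $z$ then has mass at most $\prod_jq(z_j)$, where $q(i)=\PP(|\epsilon_t-i|\le\|f_0\|_\infty+1)$. H\"older's inequality on dyadic blocks gives $\sum_iq(i)^u<\infty$ for $1/(1+p)<u<1$. Hence the $i$-th largest mass is $O(i^{-1/u})$, which gives $\kappa=1/u-1$.
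\end{remark}

Throughout, $n$ is sufficiently large. Positive constants $c$ and $C$ may change from line to line. They depend only on $d$, $\ell$, $C_0$ and the parameters of the assumptions in force, and also on the tuning constants $\tau$ and $\eta$ in statements that fix them.

We first identify the target of the bounded loss.

\begin{lemma}\label{lem:loss}
Under A1 and A3, there is a constant $\tau_0\ge1$ such that for all $\tau\ge\tau_0$ the map $u\mapsto\E\ell_\tau(\epsilon_t-u)$ has a unique minimizer $c_\tau$, and $|c_\tau|\le\tau$. Define
\begin{gather*}
f_*=f_0+c_\tau,\qquad e_f(x)=|f(x)-f_*(x)|^2\wedge\tau^2,\\
\Lambda_t(f)=\ell_\tau(Y_t-f(\bY_{t-1}))-\ell_\tau(Y_t-f_*(\bY_{t-1})).
\end{gather*}
Then, for every measurable $f$,
\begin{equation}\label{eq:curv}
c\,e_f(\bY_{t-1})\le\E[\Lambda_t(f)\mid\cF_{t-1}]\le Ce_f(\bY_{t-1}),\qquad \Lambda_t(f)^2\le C\tau^2e_f(\bY_{t-1}).
\end{equation}
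If $\epsilon_t$ is symmetric, then $c_\tau=0$. If $\E\epsilon_t=0$, then $|c_\tau|\le C\,\E|\epsilon_t|\one\{|\epsilon_t|>\tau\}$.
\end{lemma}

The pairs $(f_0,\epsilon_t)$ and $(f_*,\epsilon_t-c_\tau)$ describe the same series. Thus, $c_\tau$ only fixes a location for innovations that may have no mean.

We call an integer interval $I\subset\{1,\dots,n\}$ with $|I|\ge n/2$ a \emph{window}, and set
\[
Q_I(f)=\frac1{|I|}\sum_{t\in I}\ell_\tau(Y_t-f(\bY_{t-1})),\quad
\cR_I(f)=\frac1{|I|}\sum_{t\in I}e_f(\bY_{t-1}),\quad
\cR(f)=\int_{\R^d}e_f\,d\pi.
\]
Put $s=\min(2r/d,\kappa)$. The next lemma gives the approximation ability of $\cN_n$ on the whole space.

\begin{lemma}\label{lem:approx}
Under A1, A3 and A4, for $\tau_0\le\tau\le n$ there is $\tilde f=f_{\tilde{\bm w}}\in\cN_n$ with $\|\tilde{\bm w}\|\le n^{C_0}/2$ and
\[
\cR(\tilde f)\le C\{N^{-s}\log n+\tau^2(N^{-\kappa}+n^{-1})\}.
\]
The truncation of $\tilde f$ to any interval $[-B,B]$ also belongs to $\cN_n$.
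\end{lemma}

To control the stochastic error, we use a martingale inequality in place of independent blocks. It is a variant of Theorem 2 of Block et al.\ (2024) on smoothed online learning, and it rests on the same coupling.

\begin{lemma}\label{lem:mart}
Let $\xi_1,\dots,\xi_m\in\R^q$, with $m\le n$ and $q\le d+1$, be adapted to a filtration $(\cH_i)_{i\in\mathbb Z}$. Suppose that $\xi_i$ has a density bounded by $A^{d+1}$ given $\cH_{i-d-1}$, and that $\PP(\|\xi_i\|>y)\le(d+1)Ay^{-1/A}$ for $y\ge1$. Let $\cG$ be a $[-1,1]$-valued class with entropy index $V$. Writing $\E_i=\E(\cdot\mid\cH_i)$, we have for $0<\lambda\le1$
\[
\Big\|\sup_{g\in\cG}\Big[\sum_{i=1}^m\big\{\E_{i-1}g(\xi_i)-g(\xi_i)-\lambda\E_{i-1}g^2(\xi_i)\big\}\Big]_+\Big\|_{L_2(\PP)}\le\frac{CV\log n}{\lambda}.
\]
\end{lemma}

\begin{lemma}\label{lem:oracle}
Assume A1, A3 and A4. Let $\tau\ge\tau_0$, let $I$ be a window, and let $a\ge1$ be an integer. There are random variables $\Delta_1,\Delta_2\ge0$ such that, simultaneously for all $f\in\cN_n$,
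\begin{equation}\label{eq:oracle}
\cR_I(f)\le C\{Q_I(f)-Q_I(f_*)\}+\Delta_1,\qquad \cR(f)\le C\cR_I(f)+\Delta_2,
\end{equation}
and
\[
\E\Delta_1\le C\tau^2\frac{N\log^5n}n,\qquad
\E\Delta_2\le C\tau^2\Big\{\frac{N\log^5n}n+\beta(a)+\Big(\frac an\Big)^{\kappa/(1+\kappa)}\Big\}.
\]
\end{lemma}

The point of Lemma~\ref{lem:oracle} is that the lag $a$ does not multiply the network size $N$. Mixing is used only to show that the sample path reaches most of the mass of $\pi$.

We call $\hat f_n\in\cN_n$ an \emph{approximate sieve estimator on} $I$ if it is computed from $\{(Y_t,\bY_{t-1}):t\in I\}$, possibly with independent randomization, and
\[
Q_I(\hat f_n)\le\inf_{f\in\cN_n}Q_I(f)+\theta_n
\]
for a random variable $\theta_n\ge0$. Define
\[
\psi_n=n^{-2r/(2r+d)}+n^{-\kappa/(1+\kappa)},\qquad \phi_n=n^{-1/(1+1/\kappa+1/b)}.
\]
The two rates in \eqref{eq:rates} have the orders of $\psi_n+\phi_n$ and $\psi_n$, respectively.

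\begin{theorem}\label{thm:est}
Assume A1 to A4, fix $\tau\ge\tau_0$, and take $N=\lceil n^{1/(1+s)}\rceil$. Every approximate sieve estimator on a window $I$ satisfies
\[
\E\cR(\hat f_n)\le C(\psi_n\log^5n+\phi_n+\E\theta_n),\qquad
\E\cR_I(\hat f_n)\le C(\psi_n\log^5n+\E\theta_n).
\]
\end{theorem}

The estimator does not depend on $b$. As an example, by Remark~\ref{rem:tail} a bounded $f_0$ with Cauchy innovations is estimated at Stone's rate, up to logarithms, whenever $d>2r$.

\begin{remark}[The untruncated $L_2$ error]
Truncation is needed in general because $f_0$ may lie outside $L_2(\pi)$. Suppose $|f_0|\le B$ for a known $B$, and let $\bar f$ be $\hat f_n$ truncated at $\pm(B+\tau)$. Then $|\bar f-f_*|^2\le C_Be_{\hat f_n}$, so the same rate holds in $L_2(\pi)$. The mean residual of $\bar f$ on $I$ equals $|I|^{-1}\sum_{t\in I}\{\epsilon_t-(\bar f-f_*)(\bY_{t-1})\}-c_\tau$. If $\epsilon_t$ has mean zero and finite variance, adding this quantity to $\bar f$ therefore estimates $f_0$ itself at that rate.
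\end{remark}

The same lemmas improve \eqref{eq:wu} for least squares, since $\ell_\tau$ is quadratic on $[-\tau,\tau]$.

\begin{corollary}\label{cor:ls}
Assume A1, A2 with $b=\infty$, A4 and $\E\epsilon_t=0$. Let $B_n\asymp n^{K_B}$ with $0<K_B<1/(2r+2d+2)$. Suppose that $|f_0|\le B_n$ on $[-B_n,B_n]^d$ and $\PP(\max_{1\le t\le n}|Y_t|\ge B_n)\to0$. Take $N=\lceil(n/B_n^2)^{d/(2r+d)}\rceil$, and let $\hat f_n$ minimize the mean squared residual over $\{f\in\cN_n:\|f\|_\infty\le2B_n\}$ up to $\theta_n$. Then
\[
\int_{[-B_n,B_n]^d}|\hat f_n-f_0|^2d\pi=O_P\big((B_n^2/n)^{2r/(2r+d)}\log^5n+\theta_n\big).
\]
\end{corollary}

\begin{remark}[Comparison with Theorem 3.3 of Wu (2026)]
In Corollary~\ref{cor:ls}, the factor $B_n^{2r}$ of \eqref{eq:wu} disappears, and the exponent $r/(r+d)$ becomes $2r/(2r+d)$. Theorem~\ref{thm:est} removes $B_n$ altogether. We use a bounded innovation density, which Wu (2026) assumes only for prediction, and we make explicit that the H\"older constant in A1 does not depend on the location.
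\end{remark}

\subsection{Point predictions and quantile prediction interval}

We now turn to the forward bootstrap and the quantile prediction interval (QPI).

\begin{algo}[Multi-step ahead point predictions and QPI]\label{alg:qpi}
The input is a window $I$, a fitted network $\hat f_n\in\cN_n$ and a horizon $J\le n$.
\begin{enumerate}
\item Let $\widehat F_\epsilon$ be the empirical law of the residuals $Y_t-\hat f_n(\bY_{t-1})$, $t\in I$.
\item Starting at $\bY_n^*=\bY_n$, generate $Y_t^*=\hat f_n(\bY_{t-1}^*)+\epsilon_t^*$ for $n<t\le n+J$, with $\epsilon_t^*$ i.i.d.\ from $\widehat F_\epsilon$. Repeat this $S$ times independently.
\item Let $\hat q_j(u)$ be the empirical $u$-quantile of the $S$ values of $Y_{n+j}^*$. Return the $L_1$ point prediction $\hat q_j(1/2)$ and $\mathrm{QPI}_{n+j}=[\hat q_j(\alpha/2),\hat q_j(1-\alpha/2)]$.
\end{enumerate}
\end{algo}

The residuals are not smoothed. Centering them and adding their mean to $\hat f_n$ would give the same paths. With $\PP^*$ denoting probability given $(\bar Y_n,I,\hat f_n)$, we measure the error by
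\[
D_J=\sup_{\cB}\big|\PP^*\{(Y_{n+1}^*,\dots,Y_{n+J}^*)\in\cB\}-\PP\{(Y_{n+1},\dots,Y_{n+J})\in\cB\mid\bar Y_n\}\big|,
\]
where $\cB$ runs over all rectangles in $\R^J$. This covers each marginal distribution function as well as simultaneous prediction bands.

\begin{lemma}\label{lem:transfer}
Assume A1 and A3 to A5, and fix $\tau\ge\tau_0$. Let the window $I$ be independent of the series, and let $\hat f_n\in\cN_n$ be any function of $\bar Y_n$, $I$ and independent randomization. Then
\[
\E D_J^2\le C\Big\{\frac{J^4N\log^5n}{n}+J^2\,\E\cR_I(\hat f_n)+J\sum_{i=0}^{J-1}\E e_{\hat f_n}(\bY_{n+i})\Big\}.
\]
\end{lemma}

No Lipschitz constant enters this bound. The proof uses the fact that a bootstrap path is itself the output of a ReLU network, whose VC dimension we can control.

The last term in Lemma~\ref{lem:transfer} needs care, because $\hat f_n$ is evaluated at points that depend on the training data. Under mixing, we can leave a gap between the window and the forecast origin. Without mixing, we randomize the training.

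\begin{definition}\label{def:gibbs}
Given $\eta>0$, draw $m$ uniformly from $\{\lceil n/2\rceil,\dots,n\}$ and set $I=\{n-m+1,\dots,n\}$. Then draw $\bm w$ from the density on $[-n^{C_0},n^{C_0}]^W$ proportional to $\exp\{-\eta mQ_I(f_{\bm w})\}$. We call $\hat f_n=f_{\bm w}$ the randomized DNN estimator.
\end{definition}

This estimator is a single standard network drawn from a Gibbs posterior. Such posteriors are studied in general by Zhang (2006), and for networks on Markov chains with a spectral gap by Alquier and Kengne (2025).

\begin{theorem}\label{thm:pred}
Assume A1 and A3 to A5, fix $\tau\ge\tau_0$, and take $N=\lceil n^{1/(1+s)}\rceil$.
\begin{itemize}
\item[(i)] There is a constant $\eta_0>0$ such that, for fixed $0<\eta\le\eta_0$ and all $J\le n$, the randomized DNN estimator satisfies
\[
\E D_J^2\le CJ^4\psi_n\log^5n .
\]
Neither mixing nor ergodicity is required.
\item[(ii)] If A2 also holds and $1\le g\le n/2$, every approximate sieve estimator on $I=\{1,\dots,n-g\}$ satisfies
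\[
\E D_J^2\le CJ^4\psi_n\log^5n+CJ^2\{\phi_n+\beta(g)+\E\theta_n\}.
\]
\end{itemize}
\end{theorem}

In (ii), the term $\beta(g)$ is negligible for $g=\lfloor n/2\rfloor$, and under geometric mixing $g=\lceil A\log n\rceil$ is enough.

\begin{corollary}\label{cor:qpi}
In the setting of Theorem~\ref{thm:pred}, let $F_j$ be the distribution function of $Y_{n+j}$ given $\bar Y_n$, where $j\le J$. Then
\[
\E\sup_{0<u<1}|F_j(\hat q_j(u))-u|^2\le2\E D_J^2+C/S .
\]
In particular, for fixed $J$ and $S\ge n$, the conditional coverage of $\mathrm{QPI}_{n+j}$ with the randomized estimator is $1-\alpha+O_P(\psi_n^{1/2}\log^{5/2}n)$.
\end{corollary}

\begin{remark}[Comparison with Theorem 3.6 of Wu (2026)]
Theorem~\ref{thm:pred}(i) gives a rate and allows $J$ to grow. It does without mixing, a finite mean, the restriction $r\ge1$, and conditions C1 to C3 of that paper. Assumption A5 matters only for the rate. For any fixed density and $\varepsilon>0$, continuity of translation in $L_1$ bounds the integral in A5 by $\varepsilon+C_\varepsilon(|h|\wedge1)$. The same proof then gives $\E D_J^2\to0$ in (i) for fixed $J$.
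\end{remark}

\subsection{Optimality of the rates}

Let $\mathcal P$ be the set of stationary models \eqref{eq:model} that satisfy A1 to A5.

\begin{theorem}\label{thm:lower}
Fix $d$, $r$, $\kappa$ and $b\in(0,\infty]$. If $A$ is sufficiently large and $\tau\ge\tau_0$, then
\[
\inf_{\hat f}\sup_{\mathcal P}\E\cR(\hat f)\ge c(\psi_n+\phi_n),\qquad
\inf_{\widehat F}\sup_{\mathcal P}\E\sup_y|\widehat F(y)-\PP(Y_{n+1}\le y\mid\bar Y_n)|^2\ge c\psi_n.
\]
The infima run over all estimators, including randomized ones and those that know the innovation law.
\end{theorem}

Hence Theorem~\ref{thm:est} with negligible $\theta_n$, and Theorem~\ref{thm:pred}(i) with fixed $J$, are optimal up to $\log^5n$. If $b<\infty$ and $1/\kappa+1/b>d/(2r)$, the minimax estimation error has exactly the order $\phi_n$. In this regime, the predictive law can be estimated polynomially faster than the autoregression function.

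\section{Discussion}\label{sec:disc}

We have determined the minimax exponents for estimation and for prediction inference in the NLAR model on an unbounded state space, and shown that standard ReLU networks attain both. Heavy tails affect both tasks, whereas slow mixing affects only estimation.

Several questions remain. First, we do not know whether the logarithmic factors and the power $J^4$ can be reduced. Our lower bound concerns the predictive distribution, so the coverage error of a particular interval may be smaller. Secondly, the network size depends on $r$ and $\kappa$, and the tuning constants depend on $A$; a data-driven choice would be useful. Thirdly, the results are statistical, and we have not studied the cost or the numerical behavior of sampling in Definition~\ref{def:gibbs}. Lastly, we make no claim about the pertinent prediction interval of Wu (2026), which involves a limiting distribution for the DNN estimation error.

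\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Alquier, P. and Kengne, W. (2025). Minimax optimality of deep neural networks on dependent data via PAC-Bayes bounds. arXiv:2410.21702.

Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20.

Berbee, H. (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum.

Block, A., Dagan, Y., Golowich, N. and Rakhlin, A. (2022). Smoothed online learning is as easy as statistical learning. \emph{COLT}.

Block, A., Rakhlin, A. and Shetty, A. (2024). On the performance of empirical risk minimization with smoothed data. arXiv:2402.14987.

Deb, N. and Mukherjee, D. (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

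Fan, J., Gu, Y. and Zhou, W.-X. (2024). How do noise tails impact on deep ReLU networks? \emph{Ann. Statist.} 52.

Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

Haghtalab, N., Roughgarden, T. and Shetty, A. (2021). Smoothed analysis with adaptive adversaries. \emph{FOCS}.

Han, Y., Jana, S. and Wu, Y. (2023). Optimal prediction of Markov chains with and without spectral gap. \emph{IEEE Trans. Inform. Theory} 69.

Han, Y., Jiang, T. and Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. \emph{COLT}.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69.

Kengne, W. and Wade, M. (2024). Robust deep learning from weakly dependent data. arXiv:2405.05081.

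Kengne, W. and Wade, M. (2025). A general framework for deep learning. arXiv:2512.23425.

Kohler, M., Krzy\.zak, A. and Molinero R\"omer, V. (2026). Estimation of a regression function from dependent data by over-parametrized deep neural networks learned by gradient descent. arXiv:2608.25718.

Kohler, M., Krzy\.zak, A. and Walk, H. (2009). Optimal global rates of convergence for nonparametric regression with unbounded data. \emph{J. Statist. Plann. Inference} 139.

Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.} 49.

Kurisu, D., Fukami, R. and Koike, Y. (2025). Adaptive deep learning for nonlinear time series models. \emph{Bernoulli} 31.

Lu, J., Shen, Z., Yang, H. and Zhang, S. (2021). Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53.

Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

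Nguyen, H. D., Westerhout, J., Nguyen, T. and Guo, X. (2026). Whole-space approximation and regression with ReLU networks. arXiv:2612.13351.

Pan, L. and Politis, D. N. (2016). Bootstrap prediction intervals for linear, nonlinear and nonparametric autoregressions. \emph{J. Statist. Plann. Inference} 177.

Politis, D. N. and Wu, K. (2023). Multi-step ahead prediction intervals for non-parametric autoregressions via bootstrap: consistency, debiasing and pertinence. arXiv:2311.00294.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Wu, K. (2026). Prediction inference of time series with standard ReLU deep neural networks. arXiv:2608.15362.

Wu, K. and Politis, D. N. (2024). Bootstrap prediction inference of nonlinear autoregressive models. \emph{J. Time Series Anal.} 45.

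Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94.

Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Trans. Inform. Theory} 52.

Zhao, P. and Lai, L. (2021). Minimax rate optimal adaptive nearest neighbor classification and regression. \emph{IEEE Trans. Inform. Theory} 67.

Ziemann, I. and Tu, S. (2022). Learning with little mixing. arXiv:2206.08269.\par}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:loss}}
\begin{proof}
Put $\xi=\epsilon_t/\tau$, $G(v)=\E\ell(\xi-v)$ and $\delta=\PP(|\xi|>1/8)$. Since $|\epsilon_t|\le|Y_t|+A(1+\|\bY_{t-1}\|)$, A3 makes $\delta$ as small as we wish when $\tau_0$ is large. For small $\delta$,
\begin{align*}
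G''(v)&\ge2(1-\delta)-\delta\|\ell''\|_\infty\ge1&&\text{for }|v|\le1/2,\\
G(v)-G(0)&\ge\tfrac9{64}(1-\delta)-\tfrac1{64}-\delta\|\ell\|_\infty\ge\tfrac1{10}&&\text{for }|v|\ge1/2.
\end{align*}
Thus, $G$ has a unique minimizer $v_*\in(-1/2,1/2)$, and
\[
\min(u^2/2,\,1/10)\le G(v_*+u)-G(v_*)\le\min(\|\ell''\|_\infty u^2/2,\,\|\ell\|_\infty).
\]
Take $c_\tau=\tau v_*$ and $u=(f-f_*)(\bY_{t-1})/\tau$ to obtain the first part of \eqref{eq:curv}. The second part holds because $\ell$ is bounded and Lipschitz.

Under symmetry $G$ is even, so $v_*=0$. If $\E\xi=0$, then $|v_*|\le|G'(0)|=|\E\{\ell'(\xi)-2\xi\}|\le C\E|\xi|\one\{|\xi|>1\}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:approx}}
\begin{proof}
We let the resolution depend on the location, as Kohler et al.\ (2009) did for kernels. The network uses digit extraction (Bartlett et al., 2019) and a two-level table in the spirit of Kohler and Langer (2021) and Lu et al.\ (2021). The constants in this proof do not depend on $C_0$.

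\emph{Step 1: a piecewise polynomial.} Let $R$ be the power of two in $[n^A,2n^A)$, and let $\mathcal X=[-R,R)^d$. By A3, $\pi(\mathcal X^c)\le C/n$. Order the unit cubes by their masses $\pi_1\ge\pi_2\ge\cdots$. For $i\ge2$, A3 gives $(i/2)\pi_i\le A\lfloor i/2\rfloor^{-\kappa}$. Hence $\pi_i\le Ci^{-1-\kappa}$ for all $i$.

If $i\le N$ and the $i$-th cube lies in $\mathcal X$, divide it into dyadic cells of side $2^{-l_i}$, where $l_i=\lfloor d^{-1}\log_2(N/i)\rfloor$. This side lies between $1/R$ and $2(i/N)^{1/d}$. There are at most $\sum_{i\le N}N/i\le CN\log n$ cells in total. On each cell, let $P$ be the Taylor polynomial of $f_*$ of degree $k$ at a corner, and set $P=0$ elsewhere. By A1 and A3,
\[
\cR(P)\le C\sum_{i\le N}i^{-1-\kappa}(i/N)^{2r/d}+C\tau^2(N^{-\kappa}+n^{-1}).
\]
Each term of the sum is at most $i^{-1}N^{-s}$, so $\cR(P)$ satisfies the required bound.

By A1 and $|c_\tau|\le n$, each Taylor polynomial is bounded by $CR$ within distance one of its center. By equivalence of norms on polynomials, its coefficients in the monomial basis are at most $n^C$. It remains to compute $P$ within $1/n$, outside a set of $\pi$-mass $C/n$.

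\emph{Step 2: an integer address.} For $x\in\mathcal X$, $1\le j\le d$ and $1\le l\le l^*:=2\log_2R+1$, define
\[
u_{j,0}=\frac{x_j+R}{2R},\qquad \delta_{j,l}=\one\{u_{j,l-1}\ge1/2\},\qquad u_{j,l}=2u_{j,l-1}-\delta_{j,l}.
\]
Interleave these binary digits to form the Morton code
\[
z(x)=\sum_{l=1}^{l^*}\sum_{j=1}^d\delta_{j,l}\,2^{(l^*-l)d+j-1}\le n^C.
\]
A cell fixes the same number of leading digits in every coordinate, so it corresponds to an interval of consecutive addresses.

Replace $\one\{u\ge1/2\}$ by $\sigma(1+(u-1/2)/\varsigma)-\sigma((u-1/2)/\varsigma)$, which is exact unless $u\in(1/2-\varsigma,1/2)$. The doubling map preserves Lebesgue measure. Hence a network of bounded width and depth $O(\log n)$ computes $z(x)$ on $\mathcal X$ outside a set of volume at most $dl^*\varsigma(2R)^d$. By A4, $\pi\le A^d$, so this set has mass at most $1/n$ for $\varsigma=n^{-C}$ with $C$ large.

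\emph{Step 3: a table of coefficients.} Each coefficient of $P$ is a step function $h$ of the integer $z\ge0$ with $O(N\log n)$ pieces. Adding redundant pieces if needed, list their left endpoints as $a_{iv}$, $1\le i,v\le q$, increasing in lexicographic order, with $a_{11}=0$ and $q\le C\sqrt{N\log n}$. Put $h_{i1}=h(a_{i1})$ and $h_{iv}=h(a_{iv})-h(a_{i,v-1})$ for $v>1$.

For integers, $\one\{z\ge a\}=\sigma(z-a+1)-\sigma(z-a)$. One layer therefore computes $\chi_i=\one\{a_{i1}\le z<a_{i+1,1}\}$ for all $i$, where $a_{q+1,1}=\infty$. It also yields the linear combinations $a_v=\sum_ia_{iv}\chi_i$ and $h_v=\sum_ih_{iv}\chi_i$. A second layer computes $\chi'_v=\one\{z\ge a_v\}$. With $B=\max|h_{iv}|$, a third layer computes
\[
h(z)=\sum_v\chi'_vh_v=\sum_v\big\{\sigma(h_v-B(1-\chi'_v))-\sigma(-h_v-B(1-\chi'_v))\big\}.
\]
These layers have width $O(q)$. We run them in parallel for the boundedly many coefficients.

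\emph{Step 4: evaluation.} The construction in Propositions 2 and 3 of Yarotsky (2017) multiplies two numbers in $[-B,B]$, $B\ge1$, within $\varepsilon$. It has bounded width, depth $O(\log(2B/\varepsilon))$ and weights $O(B^2)$. A bounded number of such products, with $B$ and $1/\varepsilon$ suitable powers of $n$, gives $P(x)$ within $1/n$.

Values are carried between layers by $u=\sigma(u)-\sigma(-u)$. The whole network has depth $O(\log n)$, width $O(\sqrt{N\log n})$ and weights at most $n^C$. Truncation takes one more layer. For large $C_0$, both networks can be padded to the architecture of $\cN_n$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mart}}
\begin{proof}
We use two known facts.
\begin{itemize}
\item[(F1)] Suppose that each term of a sequence of length $m$ has, given the earlier terms, a density at most $\Gamma$ with respect to a probability measure $\mu$. For every integer $K\ge1$, the sequence can be coupled with $mK$ i.i.d.\ draws from $\mu$ so that, with probability at least $1-m\ee^{-K/\Gamma}$, its $i$-th term occurs in the $i$-th group of $K$ draws for all $i$. See Haghtalab et al.\ (2021), Block et al.\ (2022), or Lemma 1 of Block et al.\ (2024).
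\item[(F2)] Let $U_1,\dots,U_T$ be i.i.d.\ from $\mu$. For a $[0,1]$-valued class whose empirical $L_1$ covering numbers are at most $\mathsf N(\cdot)$,
\[
\PP\Big\{\sup_h\Big(\sum_jh(U_j)-3T\!\int h\,d\mu\Big)>x\Big\}\le4\,\mathsf N(cx/T)\,\ee^{-cx},\qquad x>0,
\]
with a universal $c>0$. This follows from Theorem 11.6 of Gy\"orfi et al.\ (2002).
\end{itemize}
Let $\mu$ be uniform on $[-n^{3A},n^{3A}]^q$. Put $\Gamma=1+A^{d+1}(2n^{3A})^q$, $K=\lceil3\Gamma\log n\rceil$ and $T=nK\le n^C$. Choose a $[-1,1]$-valued $(1/T)$-net $\cG^\circ$ of $\cG$ in $L_1(\mu)$ with $\log|\cG^\circ|\le CV\log n$. Let $g^\circ$ be a nearest element to $g$, and put $h_g=|g-g^\circ|/2$. The class $\{h_g\}$ has covering numbers at most $|\cG^\circ|(\ee/\varepsilon)^V$, and $\int h_g\,d\mu\le1/T$. By (F2), $\sup_g\sum_{j\le T}h_g(U_j)$ has $L_2$ norm at most $CV\log n$.

Replace each $\xi_i$ outside the support of $\mu$ by an independent draw from $\mu$. The probability of any replacement is at most $Cn^{-2}$. Along each residue class of $i$ modulo $d+1$, the modified sequence satisfies (F1), with failure probability at most $n^{-2}$. Since $\sum_ih_g(\xi_i)\le n$ always, we get
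\begin{equation}\label{eq:net}
\Big\|\sup_g\sum_ih_g(\xi_i)\Big\|_{L_2(\PP)}\le CV\log n .
\end{equation}

Next, use independent uniform variables to generate $\xi'_i$ from the law of $\xi_i$ given $\cH_{i-1}$. Adjoin the first $i$ of these variables to $\cH_i$. By the tower property, $(\xi_i')$ satisfies the hypotheses of the lemma for the enlarged filtration, so \eqref{eq:net} holds for it. Moreover, $\sum_i\E_{i-1}h_g(\xi_i)=\E[\sum_ih_g(\xi'_i)\mid\cH_m]$. By Jensen's inequality, \eqref{eq:net} also holds with $\E_{i-1}h_g(\xi_i)$ in place of $h_g(\xi_i)$. As $|g^2-(g^\circ)^2|\le4h_g$, replacing $\cG$ by $\cG^\circ$ in the lemma costs at most $CV\log n$.

For fixed $g\in\cG^\circ$, the inequality $\ee^u\le1+u+u^2$ on $[-1,1]$ gives
\[
\E\exp\Big[\lambda\sum_i\{\E_{i-1}g(\xi_i)-g(\xi_i)-\lambda\E_{i-1}g^2(\xi_i)\}\Big]\le1 .
\]
The maximum of the sum over $\cG^\circ$ thus exceeds $(\log|\cG^\circ|+x)/\lambda$ with probability at most $\ee^{-x}$. Integrating this tail finishes the proof.
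\end{proof}

\subsection{Proof of Lemma~\ref{lem:oracle}}
\begin{proof}
By stationarity, we may take $I=\{1,\dots,m\}$. Both $\ell(u)$ and $u^2\wedge1$ are sums of two bounded monotone functions. By Remark~\ref{rem:vc}, the classes $\{\Lambda_t(f)/(\tau^2\|\ell\|_\infty)\}$ and $\{e_f/\tau^2\}$, $f\in\cN_n$, have entropy index $CN\log^4n$.

Given $\cF_{t-d-1}$, the density of $\xi_t=(Y_t,\bY_{t-1})$ is a product of $d+1$ values of $p_\epsilon$. Hence Lemma~\ref{lem:mart} applies to the first class. By \eqref{eq:curv}, for a small constant $\lambda$ its members satisfy
\[
\E_{t-1}g(\xi_t)-\lambda\E_{t-1}g^2(\xi_t)\ge c\,e_f(\bY_{t-1})/\tau^2 .
\]
This gives the first inequality in \eqref{eq:oracle} and the bound on $\E\Delta_1$.

Let $p_d(x,z)\le A^d$ be the density of $\bY_{t+d}$ given $\bY_t=x$. Put $m'=\lfloor(m-1)/d\rfloor$ and
\[
\hat\pi(z)=\frac1{m'}\sum_{i=1}^{m'}p_d(\bY_{(i-1)d},z).
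\]
Apply Lemma~\ref{lem:mart} to the second class, with $\xi_i=\bY_{id}$, $\cH_i=\cF_{id}$ and $\lambda=1/2$. Since $g^2\le g$ for this class, we obtain for all $f\in\cN_n$
\[
\int e_f\hat\pi\le C\cR_I(f)+\Delta,\qquad \Delta\ge0,\qquad \E\Delta\le C\tau^2N\log^5n/n .
\]
Also, $\cR(f)\le2\int e_f\hat\pi+\tau^2\int(\pi-2\hat\pi)_+$. The last integral does not involve $f$, and it suffices to show that
\begin{equation}\label{eq:cover}
\E\int(\pi-2\hat\pi)_+\le4\beta(a)+C(a/n)^{\kappa/(1+\kappa)} .
\end{equation}

This is trivial if $a>m'$. Otherwise, split the indices $i$ into residue classes modulo $a$. By convexity, we may replace $\hat\pi$ by the average $\bar\pi$ over one class. This class has $v\ge m'/(2a)$ states, separated in time by at least $a$. Applying the coupling lemma of Berbee (1979) successively gives $v$ independent states with law $\pi$, each differing from the original with probability at most $\beta(a)$. Their average density $\bar\pi'$ satisfies $\E\int|\bar\pi-\bar\pi'|\le2\beta(a)$.

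For each $z$, the variable $\bar\pi'(z)$ has mean $\pi(z)$ and variance at most $A^d\pi(z)/v$. Chebyshev's inequality gives
\[
\E(\pi(z)-2\bar\pi'(z))_+\le\pi(z)\,\PP\{\bar\pi'(z)<\pi(z)/2\}\le\min\{\pi(z),4A^d/v\}.
\]
By A3, the integral of the right side is at most $4A^dM/v+AM^{-\kappa}$ for every integer $M\ge1$. Taking $M=\lceil v^{1/(1+\kappa)}\rceil$ proves \eqref{eq:cover}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}
\begin{proof}
With $\tilde f$ from Lemma~\ref{lem:approx}, \eqref{eq:curv} gives
\[
\E\{Q_I(\hat f_n)-Q_I(f_*)\}\le C\cR(\tilde f)+\E\theta_n\le C\psi_n\log n+\E\theta_n .
\]
Since $N/n\le C\psi_n$, the first inequality of \eqref{eq:oracle} yields the bound on $\E\cR_I(\hat f_n)$. For $b<\infty$, put $u=\kappa/(1+\kappa)$ and take $a=\lceil n^{u/(b+u)}\rceil$ in the second inequality. Then
\[
\beta(a)+(a/n)^u\le Cn^{-bu/(b+u)}=C\phi_n .
\]
For $b=\infty$, the choice $a=\lceil A\log n\rceil$ bounds the left side by $C\psi_n\log n$.
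\end{proof}

\subsection{Proof of Corollary~\ref{cor:ls}}
\begin{proof}
Here constants may depend on the process. Put $a=\lceil2A\log n\rceil$, $v=\lfloor n/a\rfloor$ and $q_n=\PP(|Y_t|\ge B_n)$. Berbee's coupling gives
\[
\PP\Big(\max_{1\le t\le n}|Y_t|<B_n\Big)\le(1-q_n)^v+v\beta(a).
\]
The left side tends to one, so $q_n\le C\log n/n$. Thus, $\PP(|Y_t|>y)=O(y^{-p})$ for every $p<1/K_B$. The same holds for $\epsilon_t$ by A1. Choose such a $p$ with $p>2r+2d+2$ and $K_B(p-1)\ge1/2$. Then A3 holds with $\kappa=p/d$, after enlarging $A$. With $\tau=3B_n$, Lemma~\ref{lem:loss} gives $c_\tau^2\le CB_n^{2-2p}\le C/n$.

Let $\bar f$ be $\tilde f$ truncated at $\pm2B_n$. Since $|f_*|\le2B_n$ on $[-B_n,B_n]^d$, we have $\cR(\bar f)\le\cR(\tilde f)+d\tau^2q_n$. Take $I=\{1,\dots,n\}$. On the event $\max_{t\in I}|Y_t|<B_n$, the criterion $Q_I$ equals the mean squared residual for all networks bounded by $2B_n$. On this event, \eqref{eq:oracle} gives $\cR(\hat f_n)\le C\theta_n+\Xi$, where
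\[
\Xi=C\big[C\{Q_I(\bar f)-Q_I(f_*)\}+\Delta_1\big]+\Delta_2
\]
has the constants of \eqref{eq:oracle} and is therefore non-negative. Using $n^{-\kappa/(1+\kappa)}\le\max(N/n,N^{-\kappa})$, we get
\[
\E\Xi\le C(N^{-2r/d}+B_n^2N/n+B_n^2N^{-p/d})\log^5n .
\]
The first two terms have order $(B_n^2/n)^{2r/(2r+d)}$. The third has no larger order, because $(1/K_B-2)(p-2r)\ge2(2r+d)$. Lastly, $|\hat f_n-f_0|\le\tau$ on the cube, so $|\hat f_n-f_0|^2\le2e_{\hat f_n}+2c_\tau^2$ there. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}
\begin{proof}
We condition on $I$. By monotone limits, it is enough to consider compact rectangles $\cB=\prod_i[l_i,l_i']$. Let $F_*$ be the law of $\epsilon_t-c_\tau$. By A5, for every Borel set $E$,
\begin{equation}\label{eq:shift}
|F_*(E+h)-F_*(E)|\le A(|h|\wedge\tau).
\end{equation}
Write $T_f(x';u_1,\dots,u_J)\in\R^J$ for the path generated by $f$ from the state $x'$ with innovations $u_1,\dots,u_J$. Consider three path laws started at $\bY_n$: the true law, generated by $(f_*,F_*)$; an intermediate law, generated by $(\hat f_n,F_*)$; and the bootstrap law, generated by $(\hat f_n,\widehat F_\epsilon)$.

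\emph{The true and intermediate laws.} Couple the two paths maximally at each step until they first differ. By \eqref{eq:shift}, their total variation distance is at most
\[
A\sum_{i=0}^{J-1}\E\big[e_{\hat f_n}(\bY_{n+i})^{1/2}\mid\bar Y_n,\hat f_n\big].
\]
By the Cauchy--Schwarz inequality, its second moment is bounded by the last term in the lemma.

\emph{The intermediate and bootstrap laws.} Replace $F_*$ by $\widehat F_\epsilon$ in one coordinate at a time, and condition on the other coordinates. The $j$-th replacement changes the probability of $\cB$ by at most $\sup_E|\widehat F_\epsilon(E)-F_*(E)|$, where $E$ runs over the sets
\[
E=\{u:T_f(x';u_1,\dots,u_{j-1},u,u_{j+1},\dots,u_J)\in\cB\}
\]
with $f=\hat f_n$. Let $\cG_j$ be the non-random class of functions $g(y,x)=\one\{y-f(x)\in E\}$ obtained as $f\in\cN_n$, $x'$, $(u_i)_{i\ne j}$ and $\cB$ vary.

A path $(y_1,\dots,y_J)$ lies in $\cB$ exactly when $\sum_i\{\sigma(l_i-y_i)+\sigma(y_i-l_i')\}\le0$. Hence each $g\in\cG_j$ is obtained by thresholding a ReLU network made of $J+1$ copies of $f$ and $O(J)$ further units. The quantities $x'$, $u_i$, $l_i$ and $l_i'$ enter as intercepts. This architecture is fixed, with $O(JW)$ parameters and $O(JL)$ layers. By Remark~\ref{rem:vc}, $\cG_j\cup(-\cG_j)$ has entropy index $V=CJ^2N\log^4n$.

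Put $\lambda=(V\log n/n)^{1/2}$. We may assume $\lambda\le1$, since $D_J\le1$. By Lemma~\ref{lem:mart},
\[
M_j=\sup_{g\in\cG_j}\Big|\frac1{|I|}\sum_{t\in I}\big\{g(Y_t,\bY_{t-1})-\E[g(Y_t,\bY_{t-1})\mid\cF_{t-1}]\big\}\Big|
\]
has $L_2$ norm at most $C\lambda$. For fixed $f$ and $E$, the conditional expectation here equals $F_*(E+(f-f_*)(\bY_{t-1}))$. By \eqref{eq:shift}, it is within $Ae_f(\bY_{t-1})^{1/2}$ of $F_*(E)$. These bounds hold simultaneously for all $f$ and $E$, so we may substitute $f=\hat f_n$ and obtain
\[
\sup_E|\widehat F_\epsilon(E)-F_*(E)|\le M_j+A\,\cR_I(\hat f_n)^{1/2}.
\]
Summing over $j$ and taking second moments gives the first two terms in the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pred}}
\begin{proof}
For (ii), the estimator uses the series only up to time $n-g$. Therefore $\E e_{\hat f_n}(\bY_{n+i})\le\E\cR(\hat f_n)+\tau^2\beta(g)$, and the claim follows from Theorem~\ref{thm:est} and Lemma~\ref{lem:transfer}.

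For (i), we adapt the telescoping argument of Yang and Barron (1999) and Han et al.\ (2023) to the bounded loss and to $J$ steps. Abbreviate $\Lambda_t=\Lambda_t(f_{\bm w})$ and $e_t=e_{f_{\bm w}}(\bY_{t-1})$. By \eqref{eq:curv} and $\ee^u\le1+u+u^2$ on $[-1,1]$, there are $c_1,\eta_0>0$ such that
\begin{equation}\label{eq:super}
\E[\exp(-u\Lambda_t+c_1ue_t)\mid\cF_{t-1}]\le1\qquad\text{for all }\bm w\text{ and }0<u\le2\eta_0 .
\end{equation}
Let $\Pi_0$ be uniform on $[-n^{C_0},n^{C_0}]^W$, and define
\[
Z_m=\int\ee^{-\eta\sum_{t=1}^m\Lambda_t}d\Pi_0,\qquad
d\Pi_m=Z_m^{-1}\ee^{-\eta\sum_{t=1}^m\Lambda_t}d\Pi_0,\qquad
z_m=-\E\log Z_m .
\]

\emph{Step 1: a bound on $z_m$.} Put $B=n^{C_0}(H+d+1)$. For weights in the support of $\Pi_0$, induction over the layers gives
\[
|f_{\bm w}(x)-f_{\bm w'}(x)|\le(L+1)B^{L+1}(1+\|x\|)\,\|\bm w-\bm w'\|.
\]
Let $\mathcal U$ be the cube of radius $\exp(-C\log^2n)$ around the vector $\tilde{\bm w}$ of Lemma~\ref{lem:approx}. For large $C$, every $\bm w\in\mathcal U$ satisfies $|f_{\bm w}-\tilde f|\le1/n$ on $\{\|x\|\le n^A\}$. Hence $\cR(f_{\bm w})\le2\cR(\tilde f)+C/n\le C\psi_n\log n$. Restrict the integral defining $Z_m$ to $\mathcal U$, and apply Jensen's inequality and \eqref{eq:curv}. For $m\le2n$, this gives
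\begin{equation}\label{eq:z}
z_m\le-\log\Pi_0(\mathcal U)+Cm\psi_n\log n\le CW\log^2n+Cn\psi_n\log n\le Cn\psi_n\log^4n .
\end{equation}

\emph{Step 2: the error inside the window.} By Jensen's inequality and \eqref{eq:super},
\begin{equation}\label{eq:in}
c_1\eta\,\E\int\sum_{t=1}^me_t\,d\Pi_m-z_m\le\E\log\int\exp\Big\{\sum_{t=1}^m(-\eta\Lambda_t+c_1\eta e_t)\Big\}d\Pi_0\le0 .
\end{equation}
In particular, $z_m\ge0$.

\emph{Step 3: the error after the window.} Put $T_m=\sum_{t=m+1}^{m+J}\Lambda_t$ and $S_m=\sum_{t=m+1}^{m+J}e_t$. We have
\[
\ee^{-\eta T_m}\le\tfrac12\ee^{-2\eta T_m+2c_1\eta S_m}+\tfrac12\ee^{-2c_1\eta S_m}.
\]
Thus, \eqref{eq:super} with $u=2\eta$ gives $\E[\ee^{-\eta T_m}\mid\cF_m]\le1-c\,\E[S_m\wedge1\mid\cF_m]$. Now $Z_{m+J}/Z_m=\int\ee^{-\eta T_m}d\Pi_m$, and $\Pi_m$ is $\cF_m$-measurable. Using $\log x\le x-1$ and $S_m\le J\tau^2$, we get
\[
z_{m+J}-z_m\ge c\,\E\int(S_m\wedge1)\,d\Pi_m\ge\frac c{J\tau^2}\,\E\int S_m\,d\Pi_m .
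\]
The sum of the left side over $0\le m\le n$ is at most $z_{n+1}+\dots+z_{n+J}$. By \eqref{eq:z},
\begin{equation}\label{eq:out}
\sum_{m=0}^n\E\int S_m\,d\Pi_m\le CJ^2n\psi_n\log^4n .
\end{equation}

\emph{Step 4: shifting time.} Given the window length $m$, shift time back by $n-m$. The law of the weights in Definition~\ref{def:gibbs} becomes $\Pi_m$, and the states $\bY_n,\dots,\bY_{n+J-1}$ become $\bY_m,\dots,\bY_{m+J-1}$. By stationarity, expectations are unchanged. Each value of $m$ has probability at most $2/n$ and satisfies $m\ge n/2$. Therefore \eqref{eq:z}, \eqref{eq:in} and \eqref{eq:out} give
\[
\E\cR_I(\hat f_n)\le C\psi_n\log^4n,\qquad \sum_{i=0}^{J-1}\E e_{\hat f_n}(\bY_{n+i})\le CJ^2\psi_n\log^4n .
\]
Lemma~\ref{lem:transfer} now proves (i).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:qpi}}
\begin{proof}
Let $\widehat F_j$ be the empirical distribution function of the simulated values of $Y_{n+j}^*$. Then $\widehat F_j(\hat q_j(u)-)\le u\le\widehat F_j(\hat q_j(u))$. Since $F_j$ is continuous by A4, $|F_j(\hat q_j(u))-u|\le\|\widehat F_j-F_j\|_\infty$. The Dvoretzky--Kiefer--Wolfowitz inequality under $\PP^*$ gives $\E\|\widehat F_j-F_j\|_\infty^2\le2\E D_J^2+C/S$. Given the data and the interval, the coverage is $F_j(\hat q_j(1-\alpha/2))-F_j(\hat q_j(\alpha/2))$, which proves the last claim.
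\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We use Assouad's method (Tsybakov, 2009). Consider models $f_\omega$, $\omega\in\{0,1\}^M$, with a common innovation law and hence a common $c_\tau$. Let $P_\omega$ be the law of the data and $\pi_\omega$ the stationary law. Let $\omega^i$ be $\omega$ with coordinate $i$ flipped. Suppose that there are disjoint sets $E_1,\dots,E_M\subset\R^d$ with $|f_\omega-f_{\omega^i}|=h\le1$ on $E_i$.

At each $x\in E_i$, the pointwise losses of any estimate under $\omega$ and $\omega^i$ sum to at least $h^2/4$. Averaging over $\omega$ and pairing $\omega$ with $\omega^i$, we see that the maximal estimation risk is at least
\begin{equation}\label{eq:as1}
\frac{h^2}8\sum_i\min_\omega\big\{(\pi_\omega\wedge\pi_{\omega^i})(E_i)\,|P_\omega\wedge P_{\omega^i}|\big\},
\end{equation}
where $\wedge$ denotes the minimum of two measures and $|\cdot|$ total mass. On $\{\bY_n\in E_i\}$, the two predictive distribution functions are at uniform distance $h'=\sup_y\PP(y<\epsilon_t\le y+h)$. In the same way, the maximal prediction risk is at least
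\begin{equation}\label{eq:as2}
\frac{h'^2}8\sum_i\min_\omega\,(P_\omega\wedge P_{\omega^i})(\bY_n\in E_i).
\end{equation}

\emph{Step 1: the smoothness term.} Take standard normal innovations, $m=\lceil n^{1/(2r+d)}\rceil$, $M=m^d$ and $h=m^{-r}$. Let $\varphi$ be smooth, $[0,1]$-valued, supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. With $z_i$ running over $\{0,\dots,m-1\}^d$, put
\[
f_\omega(x)=h\sum_i\omega_i\varphi(mx-z_i),\qquad E_i=(z_i+[1/4,3/4]^d)/m .
\]
Since $0\le f_\omega\le1$, the $d$-step density from any state is at most one, and is at least a constant $c_2>0$ on $[0,1]^d$. By Doeblin's theorem, there is a stationary solution with $\beta(j)\le(1-c_2)^{\lfloor j/d\rfloor}$. Its tails are Gaussian, so these models belong to $\mathcal P$ for large $A$.

Any two of the $d$-step laws have Kullback--Leibler divergence at most $d/2$. By convexity, so do any two stationary laws. The chain rule gives
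\[
\mathrm{KL}(P_\omega,P_{\omega^i})\le d/2+nh^2m^{-d}/2\le(d+1)/2 .
\]
The inequality $|P\wedge Q|\ge\frac12\ee^{-\mathrm{KL}(P,Q)}$ (Tsybakov, 2009, Lemma 2.6) yields $|P_\omega\wedge P_{\omega^i}|\ge c$. The same bound holds for the data up to time $n-d$. By the lower bound on the $d$-step density, both $(\pi_\omega\wedge\pi_{\omega^i})(E_i)$ and $(P_\omega\wedge P_{\omega^i})(\bY_n\in E_i)$ are at least $c/M$. As $h'\ge ch$, both risks are at least $cn^{-2r/(2r+d)}$.

\emph{Step 2: two lattice models.} Let $M$ be large and $\rho=M^{-\kappa}$. For an integer $z$, write $[z]=\min(\max(z,0),M)$. Choose a smooth function $v$ with $v(y)=[z]$ whenever $|y-z|\le1/4$, and with derivatives of each positive order bounded independently of $M$. Now let $\varphi$ be a smooth function on $\R$, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. For $\chi\in\{0,1\}$, put
\[
f_\omega(x)=\chi v(x_d)+\frac18\sum_{i=1}^M\omega_i\varphi(x_d-i),\qquad E_i=\{x:|x_d-i|\le1/4\},\qquad h=\frac18 .
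\]
Let $\epsilon_t=U_t+\zeta_t$, where $U_t$ is uniform on $[-1/8,1/8]$ and $\zeta_t$ is an independent integer with the following law:
\begin{itemize}
\item For $\chi=0$, each of $1,\dots,M$ has probability $\rho/M$, and otherwise $\zeta_t=0$.
\item For $\chi=1$, which we use only if $b<\infty$, put $\gamma=\rho^{1/b}/2$. Each of $1,\dots,M$ has probability $\gamma\rho/M$, the value $-M$ has probability $\gamma$, and otherwise $\zeta_t=0$.
\end{itemize}
Assumptions A1, A4 and A5 hold uniformly in $M$. The recursion $K_t=\chi[K_{t-d}]+\zeta_t$ has a stationary solution that is a function of the present and past $\zeta$'s. For $\chi=1$, this is because a \emph{reset} $\zeta_t=-M$ forces $[K_t]=0$. Set $\omega_z=0$ for $z\notin\{1,\dots,M\}$. Then
\begin{equation}\label{eq:lattice}
Y_t=K_t+U_t+\omega_{K_{t-d}}/8
\end{equation}
stays within $1/4$ of $K_t$ and solves \eqref{eq:model}. The process $K$ does not depend on $\omega$, and its $d$ subsequences modulo $d$ are independent.

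For $\chi=1$, read the non-zero $\zeta$'s backwards from time $t$ along its subsequence. They are i.i.d., and each is a reset with probability $1/(1+\rho)$. If the latest is a reset, then $[K_t]=0$. If the latest equals $i$ and the previous one is a reset, then $K_t=i$. For $1\le i<M$, the event $K_t=i$ requires the latest to take one particular positive value, determined by the earlier ones. Thus,
\begin{equation}\label{eq:mass}
\PP([K_t]\ne0)\le\rho,\qquad \frac\rho{4M}\le\PP(K_t=i)\le\frac\rho M\quad(1\le i<M).
\end{equation}
These bounds are immediate for $\chi=0$.

\emph{Step 3: checking A2 and A3.} We always have $-M\le K_t\le2M$. Call time $t$ exceptional if $K_t\notin\{0,-M\}$, which has probability at most $2\rho$. For $0\le l\le d$, the states with at most $l$ exceptional coordinates lie in at most $C_3M^l$ unit cubes, where $C_3$ depends only on $d$. By independence, the other states have mass at most $CM^{-\kappa(l+1)}$, and mass zero if $l=d$. If $C_3M^l\le M'<C_3M^{l+1}$, then $M'$ cubes therefore miss a mass of at most $C(M')^{-\kappa}$. This bound is trivial for $M'<C_3$, so the first part of A3 holds for large $A$. The second part follows from $|Y_t|\le2M+1$ and $\PP(|Y_t|>1)\le3M^{-\kappa'}$, where $\kappa'=\kappa$ for $\chi=0$ and $\kappa'=\kappa\min(1,1/b)$ for $\chi=1$.

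For $\chi=0$, we have $\beta(j)=0$ when $j\ge2d$. For $\chi=1$, run a second copy with independent innovations up to time zero and the same innovations afterwards. This copy is independent of $\cF_0$. Along each subsequence, the two values of $[K_t]$ agree from the start, except with probability $2\rho$, and they always agree after a reset. By \eqref{eq:lattice}, for $j\ge4d$,
\[
\beta(j)\le2d\rho(1-\gamma)^{j/d-4}\le C\rho(\gamma j)^{-b}\le Cj^{-b}.
\]
Hence all these models belong to $\mathcal P$ for large $A$.

\emph{Step 4: the tail and mixing terms.} Given $K$, the coordinates of $\bY_t$ are independent and uniform on intervals of length $1/4$. Changing $\omega$ moves each interval by at most $1/8$. By \eqref{eq:mass}, for $i<M$,
\[
(\pi_\omega\wedge\pi_{\omega^i})(E_i)\ge2^{-d}\rho/(4M).
\]
By \eqref{eq:lattice}, the data under $\omega$ and $\omega^i$ coincide on the event
\[
G_i=\{K_t\ne i\text{ for all }1-2d\le t\le n-d\}.
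\]

For $\chi=0$, take $M=\lceil(4n)^{1/(1+\kappa)}\rceil$. Then $\PP(G_i^c)\le(n+d)\rho/M\le1/2$. The event $\{\bY_n\in E_i\}=\{K_{n-d+1}=i\}$ is independent of $G_i$, and $h'\ge1/4$. Both \eqref{eq:as1} and \eqref{eq:as2} are therefore at least $c\rho\ge cn^{-\kappa/(1+\kappa)}$.

For $\chi=1$, take $M=\lceil(4n)^{1/(1+\kappa+\kappa/b)}\rceil$. After the first $d$ times in the definition of $G_i$, a first visit to $i<M$ requires $\zeta_t$ to take the positive value $i-[K_{t-d}]$. Hence
\[
\PP(G_i^c)\le d\rho/M+n\gamma\rho/M\le1/2 .
\]
Now \eqref{eq:as1} is at least $c\rho\ge cn^{-\kappa/(1+\kappa+\kappa/b)}=c\phi_n$. For $b=\infty$, the term $\phi_n$ is already covered by $\chi=0$. Together with Step 1, this proves both lower bounds.
\end{proof}

\end{document}
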